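# Uniform consistency of fractional marginal pseudo-likelihood over all stable sparse vector autoregressive models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fractional marginal pseudo-likelihood (FMPL) is known to recover the graph of a fixed Gaussian vector autoregressive model as the series grows. High-dimensional guarantees for such models typically involve a mixing rate, spectral bounds or a condition number, and they become empty for persistent or badly conditioned processes. In this paper we show that FMPL needs none of these quantities. Consider any stable model with $d$ variables, bounded lag length, at most $s$ parents per node and edge strength $\kappa$. With a suitable prior, the FMPL maximizer recovers the temporal graph from $n\gtrsim(s+1/\kappa)(s^2+\log nd)$ observations. For $d\ge n^2$ and $\kappa\lesssim1/s$ we prove a matching lower bound for FMPL, including the term $s^2$. We also find the exact threshold for the exponent of the structure prior, and we recover the contemporaneous graph with no bound on the conditioning of the errors.

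**Keywords** Vector autoregression • Fractional marginal likelihood • Selection consistency • Stationary Gaussian processes • Sample complexity

## 1 Introduction

The graph of a vector autoregressive (VAR) model shows which variables act directly on which others. Suotsalo, Xu, Corander and Pensar [1] proposed to learn it with the FMPL score of [2], in a method called PLVAR. Their main theorem says that, for a fixed stationary Gaussian model, the maximizer of the score converges in probability to the true temporal Markov blanket. It gives no sample size, and the number of variables cannot grow.

High-dimensional results are available for other estimators. Penalized regression is analysed in [3, 4] and a fiducial method in [5]. The closest Bayesian result is that of Ghosh, Khare and Michailidis [6], who prove strong selection consistency of a pseudo-likelihood posterior when the dimension grows nearly exponentially. These works require quantitative control of the stability of the process and of its covariance. The least squares theory of [7, 8], which includes sparse autoregressions, avoids mixing assumptions but retains the logarithm of a condition number.

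Even this logarithm can be prohibitive. The chain $y^j_t=2y^{j-1}_{t-1}+\epsilon^j_t$ is stable and has at most one parent per node, yet its variances range from $1$ to about $4^d/3$. Martingale arguments alone cannot remove the logarithm: Chen, Qian, Rakhlin and Zhivotovskiy [9] show that general predictable regressors in two or more dimensions admit no nontrivial scale-invariant self-normalized bound. Guarantees that depend only on degree, dimension and edge strength are known for independent observations [10], and mixing-free guarantees are known for Glauber dynamics [11, 12]. We are not aware of a comparable result for general stable VAR models.

This paper makes four contributions. 1) We prove a finite-sample version of the theorem of [1] that is uniform over all stable Gaussian models of given degree and edge strength. 2) We extend it to the contemporaneous graph. 3) We prove lower bounds that determine the sample complexity of FMPL and the critical exponent of its prior. 4) As the main tool, we compare the Gram matrices of an arbitrary stationary Gaussian process on two adjacent time windows, with constants that do not depend on the process.

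Section 2 defines the estimators, Section 3 states the results, and Section 4 discusses their scope. Appendix A proves consistency and Appendix B proves the lower bounds. The letters $c,C$ denote positive absolute constants, and $C_\eta$ depends only on $\eta$.

### 1.1 VAR models

Let $(\mathbf y_t)_{t\in\mathbb Z}$ be the stationary solution in $\mathbb R^d$, $d\ge2$, of

$$
\mathbf y_t=\sum_{m=1}^{k^*}\mathbf A_m\mathbf y_{t-m}+\boldsymbol\epsilon_t,\qquad \boldsymbol\epsilon_t\ \text{i.i.d.}\ N(\mathbf 0,\boldsymbol\Sigma),\quad \boldsymbol\Sigma\succ0 .
$$

The model is assumed stable, meaning that $\det(\mathbf I-\sum_m\mathbf A_mz^m)\ne0$ for $|z|\le1$. No margin of stability is assumed. The lag length $k^*$ is the largest $m$ with $\mathbf A_m\neq\mathbf 0$, or $1$ if there is none. We write $\mathcal F_t=\sigma(\mathbf y_r:r\le t)$.

### 1.2 Graphical VAR modeling

The temporal graph $G_d$ has an edge from $y^j_{t-m}$ to $y^i_t$ when $\mathbf A_m(i,j)\ne0$. The parents of node $i$ form its temporal Markov blanket $\mathrm{mb}(i)^*$. For a set $M$ of parents, let $\mathcal F_{t-1}^{-M}$ be generated by all variables before time $t$ except those in $M$.

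For $s\ge1$ and $0<\kappa\le1$, let $\mathcal M(s,\kappa)$ be the class of stable models in which every node has at most $s$ parents and

$$
\operatorname{Var}(y^i_t\mid\mathcal F^{-M}_{t-1})\ge(1+\kappa|M|)\operatorname{Var}(y^i_t\mid\mathcal F_{t-1})\quad\text{for all } i \text{ and } M\subseteq\mathrm{mb}(i)^*. \tag{1}
$$

Thus each omitted parent costs a fraction $\kappa$ of the prediction variance. Every fixed model satisfies (1) for some $\kappa>0$.

Two sufficient conditions are useful. If every edge has partial correlation at least $\rho_{\min}$ in modulus, given the rest of the past, then (1) holds with $\kappa=\rho_{\min}^2/s$. If $k^*=1$ and the non-zero coefficients have modulus at least $a$, then it holds for $\kappa\le a^2\lambda_{\min}(\boldsymbol\Sigma)/\max_i\boldsymbol\Sigma(i,i)$.

The contemporaneous graph $G_u$ joins $i\neq j$ when $\boldsymbol\Omega(i,j)\ne0$, where $\boldsymbol\Omega=\boldsymbol\Sigma^{-1}$. We say that it has strength $\kappa_u\in(0,1]$ if, for every $i$ and every set $M$ of neighbors of $i$,

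$$
\operatorname{Var}\big(\epsilon^i_t\mid\epsilon^j_t,\ j\notin M\cup\{i\}\big)\ge(1+\kappa_u|M|)\operatorname{Var}\big(\epsilon^i_t\mid\epsilon^j_t,\ j\ne i\big). \tag{2}
$$

## 2 Methods

### 2.1 Fractional marginal pseudo-likelihood

Suppose that we have $N$ observations and a bound $K\ge k^*$, and put $n=N-K$. The lagged data matrix $\mathbf Z$ has rows $\mathbf z_t^\top=(\mathbf y_t^\top,\dots,\mathbf y_{t-K}^\top)$ for $t=1,\dots,n$. We identify variables with columns of $\mathbf Z$. Let $\mathrm{RSS}_i(B)$ be the residual sum of squares from regressing column $i$ on the columns in $B$. The local FMPL of [1] equals $g_n(|B|)\,\mathrm{RSS}_i(B)^{-(n-1)/2}$, where

$$
g_n(p)=\pi^{-\frac{n-1}2}\,\frac{\Gamma(\frac{n+p}2)}{\Gamma(\frac{p+1}2)}\,n^{-\frac{2p+1}2}.
$$

### 2.2 Learning the temporal structure and the lag length

With the structure prior of [1] and an exponent $\gamma\ge0$, a set $B$ of lagged variables receives the score

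$$
F_i(B)=(Kd)^{-\gamma|B|}\,g_n(|B|)\,\mathrm{RSS}_i(B)^{-(n-1)/2}.
$$

Let $\widehat{\mathrm{mb}}(i)$ maximize $F_i$ over $|B|\le s$, and let $\hat G_d$ be the resulting graph. We estimate $k^*$ by the largest lag in $\hat G_d$, or by $1$ if the graph is empty. This replaces the separate fits for each lag length used in [1].

The prior enters the analysis only through

$$
\lambda=\gamma\log(Kd)+\tfrac12\log n .
$$

Indeed, put $\mathrm{pen}(p)=\gamma p\log(Kd)-\log g_n(p)$. Wendel's inequality [13] gives $\sqrt{x/2}\le\Gamma(x+\frac12)/\Gamma(x)\le\sqrt x$ for $x\ge\frac12$. Since $1\le n(p+1)/(n+p)\le p+1$, it follows that

$$
\lambda-1\le\mathrm{pen}(p+1)-\mathrm{pen}(p)\le\lambda+1+\tfrac12\log(p+1). \tag{3}
$$

### 2.3 Learning the contemporaneous structure

PLVAR regresses each variable on its own parents and applies FMPL to the residuals. We make one change: when a family is scored, all of its members are regressed on the union of their parents. For $B\subseteq\{1,\dots,d\}\setminus\{i\}$, this gives the score

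$$
F^u_i(B)=(d-1)^{-\gamma_u|B|}\,g_n(|B|)\;\mathrm{RSS}_i\Big(B\cup\bigcup_{j\in B\cup\{i\}}\widehat{\mathrm{mb}}(j)\Big)^{-(n-1)/2}.
$$

We maximize it over $|B|\le u$, where $u\ge1$ is a degree bound. Two nodes are joined in $\hat G_u$ if either selects the other. The penalty of this score satisfies (3) with $\lambda_u=\gamma_u\log(d-1)+\frac12\log n$ in place of $\lambda$.

## 3 Results

### 3.1 Uniform consistency

**Theorem 1.** *Let $\eta\in(0,1]$ and $\delta\in(0,1)$. Suppose that the model belongs to $\mathcal M(s,\kappa)$ and that*

$$
\lambda\ge(1+\eta)\log\frac{Kd^2}{\delta}+C_\eta s^2,\qquad n\ge C_\eta\Big(k^*s+\frac1\kappa\Big)\lambda. \tag{4}
$$

*Then, with probability at least $1-\delta$, for every node $i$ and every $|B|\le s$,*

$$
F_i(B)\le\exp\Big(-\frac{\eta\lambda}{16}\,|B\,\triangle\,\mathrm{mb}(i)^*|\Big)\,F_i(\mathrm{mb}(i)^*). \tag{5}
$$

*In particular, $\hat G_d=G_d$ and the lag length is recovered.*

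Theorem 1 of [1] follows by fixing the model and taking $s=Kd$, $\gamma=0$, $\eta=1$ and $\delta=n^{-1/8}$.

Theorem 1 also gives strong selection consistency. Take $\eta=1$, suppose in addition that $\lambda\ge16\log(Kd^2/\delta)$, and normalize $\prod_iF_i$ to a distribution over the candidate graphs. On the event (5), the true graph has mass at least $(1+e^{-\lambda/16})^{-Kd^2}\ge1-\delta$.

**Theorem 2.** *In addition to the assumptions of Theorem 1, let $G_u$ have maximum degree at most $u$ and strength $\kappa_u$. If*

$$
\lambda_u\ge(1+\eta)\log\frac{d^2}\delta+C_\eta s^2u^2,\qquad n\ge C_\eta\Big(u+\frac1{\kappa_u}\Big)\lambda_u,
$$

*then $(\hat G_d,\hat G_u)=(G_d,G_u)$ with probability at least $1-2\delta$.*

### 3.2 Sharpness of the conditions

The next theorem shows that each part of (4) reflects an actual way in which FMPL fails. All models in it have $k^*=1$ and $\boldsymbol\Sigma=\mathbf I$.

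**Theorem 3.** *Let $n\ge\max(2s,C)$ and $\gamma\ge0$.*

*(a) For white noise, $\mathbb P(\hat G_d=G_d)\le Ce^{\lambda}\sqrt{\lambda+2}\,/d^2$.*

*(b) If $s\ge C$, $d\ge n^2$ and $\lambda\le c\min(s^2,n)$, then $\mathbb P(\hat G_d\ne G_d)\ge c$ for some model in $\mathcal M(s,\frac14)$.*

*(c) If $d>s$ and $\lambda>9+\frac n{2s}\log(1+16s\kappa)$, then $\mathbb P(\hat G_d\ne G_d)\ge\frac12$ for some model in $\mathcal M(s,\kappa)$.*

To combine the three parts, let $d\ge n^2$ and $\kappa\le\frac14$. Suppose that some $\gamma$ keeps the error probability below a small absolute constant on all of $\mathcal M(s,\kappa)$. Parts (a) and (b) force $\lambda\ge c(\min(s^2,n)+\log d)$. Part (c) then forces $\lambda\le\frac ns\log(1+16s\kappa)$. For large $n$ these two bounds exclude $n<s^2$, and hence

$$
n\ge c\,\frac{s\,(s^2+\log d)}{\log(1+16s\kappa)} .
$$

For fixed $K$ and $\delta$, this matches (4) up to constants when $\kappa\le1/s$. In that range, **the sample complexity of optimally tuned FMPL is of order $(s^2+\log d)/\kappa$.** For larger $\kappa$ the two bounds differ by at most a factor of order $\log(2s)$.

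The term $(\log d)/\kappa$ is necessary for every estimator. Each of the $d-1$ models with a single edge $j\to1$, $j\neq 1$, of coefficient $\sqrt\kappa$ has Kullback–Leibler divergence at most $N\kappa/2$ from white noise, so Fano's inequality applies. In the range above, FMPL is therefore minimax rate-optimal when $s^2\lesssim\log d$.

The leading constant in (4) is also sharp.

**Corollary 1.** *Fix $K$, $\gamma\ge0$ and $a>0$. Let $d=n^{a+o(1)}$, $s^2=o(\log n)$ and $n\kappa/\log n\to\infty$. If $\gamma>2-\frac1{2a}$, then $\mathbb P(\hat G_d=G_d)\to1$ uniformly on $\mathcal M(s,\kappa)$. If $\gamma<2-\frac1{2a}$, this probability tends to $0$ for white noise.*

*Proof.* We have $\lambda=(\gamma a+\frac12+o(1))\log n$. Apply Theorem 1 with small $\eta$ and $\delta=n^{-\eta}$ in the first case, and Theorem 3(a) in the second. ∎

The default value $\gamma=\frac12$ of [1] thus gives exact recovery for $a<\frac13$ and fails for $a>\frac13$. The threshold is the analogue of the condition of Chen and Chen [14] for the extended BIC in a single regression.

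## 4 Discussion

We have shown that stationarity and Gaussianity, the assumptions already made in [1], suffice for high-dimensional structure learning with FMPL. The price of this generality is a penalty of order $s^2$ per edge. Appendix B shows where it comes from. Strongly persistent parents remove narrow frequency bands from the residuals, and a single irrelevant variable can then raise the log-likelihood by order $s^2$.

The results have some limits. Like the theorem of [1], they concern the maximizer of the score, which can be found with $O((Kd)^s)$ regressions per node. We do not claim that the greedy search of PLVAR finds it. The $s^2$ lower bound concerns FMPL over the whole class, so smaller samples may suffice for other estimators or for well-conditioned models. The term $s^2u^2$ in Theorem 2 is not claimed to be optimal. Non-Gaussian errors are left for future work.

## Appendices

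## A Consistency proof

We first note that any $q\le n$ columns of $\mathbf Z$ are almost surely linearly independent. Their Gram determinant is a polynomial in the data, which have a density, so it suffices to find one point where it is non-zero. Assign distinct numbers $\zeta>0$ to the chosen columns, and let each series be the sum of $\zeta^t$ over its own chosen columns. The $n\times q$ matrix is then a Vandermonde matrix times a block-diagonal matrix of generalized Vandermonde blocks. Both factors have rank $q$.

Fix a node $i$. Throughout, $(\mathcal H_t)$ is one of the two filtrations

$$
\text{(T)}\ \ \mathcal H_t=\mathcal F_{t-1},\qquad\qquad\text{(C)}\ \ \mathcal H_t=\mathcal F_{t-1}\vee\sigma(y^j_t:j\ne i).
$$

In both cases $y^i_t=\boldsymbol\beta^\top\mathbf z_t+\sigma\xi_t$, where $\boldsymbol\beta^\top\mathbf z_t=\mathbb E(y^i_t\mid\mathcal H_t)$. The variable $\xi_t\sim N(0,1)$ is independent of $\mathcal H_t$ and is $\mathcal H_{t+1}$-measurable. We write $\boldsymbol\xi=(\xi_1,\dots,\xi_n)^\top$. A column of $\mathbf Z$ is called *admissible* if its entry at time $t$ is $\mathcal H_t$-measurable.

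Both consistency theorems follow from Lemma 1 below.

*Proof of Theorem 1.* Use filtration (T), with the $Kd$ lagged variables as candidates, $I(B)=B$ and $B^*=\mathrm{mb}(i)^*$. Let $M=B^*\setminus B$ and let $\boldsymbol\theta$ be supported on $B$. Then $\boldsymbol\theta^\top\mathbf z_t$ is $\mathcal F^{-M}_{t-1}$-measurable, and $\mathcal H_{t-k^*}\subseteq\mathcal F^{-M}_{t-1}$. By (1),

$$
\operatorname{Var}\big((\boldsymbol\beta-\boldsymbol\theta)^\top\mathbf z_t\mid\mathcal H_{t-k^*}\big)\ge\operatorname{Var}(y^i_t\mid\mathcal F^{-M}_{t-1})-\sigma^2\ge\kappa\sigma^2|M|.
$$

Apply Lemma 1 with $v=s$, $q=2s$, $k=k^*$ and error probability $\delta/d$, and take a union bound over $i$. ∎

*Proof of Theorem 2.* On the event of Theorem 1, $F^u_i$ equals the score computed with the true parents, so it suffices to analyse that score. Use filtration (C), with the other $d-1$ nodes as candidates. Let $B^*$ be the neighbors of $i$, and put $I(B)=B\cup\bigcup_{j\in B\cup\{i\}}\mathrm{mb}(j)^*$. Since

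$$
\mathbb E(y^i_t\mid\mathcal H_t)=\mathbb E(y^i_t\mid\mathcal F_{t-1})-\sum_{j\in B^*}\frac{\boldsymbol\Omega(i,j)}{\boldsymbol\Omega(i,i)}\big(y^j_t-\mathbb E(y^j_t\mid\mathcal F_{t-1})\big),
$$

the vector $\boldsymbol\beta$ is supported on $I(B^*)$.

For $M=B^*\setminus B$, put $\mathcal G=\mathcal F_{t-1}\vee\sigma(\epsilon^j_t:j\notin M\cup\{i\})$. This field contains $\mathcal H_{t-1}$, and the variables in $I(B)$ are $\mathcal G$-measurable. For $\boldsymbol\theta$ supported on $I(B)$, condition (2) therefore gives

$$
\operatorname{Var}\big((\boldsymbol\beta-\boldsymbol\theta)^\top\mathbf z_t\mid\mathcal H_{t-1}\big)\ge\operatorname{Var}(y^i_t\mid\mathcal G)-\sigma^2\ge\kappa_u\sigma^2|M|.
$$

Apply Lemma 1 with $v=u$, $q=5su$, $k=1$ and error probability $\delta/d$, and take a union bound over $i$. ∎

It remains to prove four lemmas, each of which uses the next.

**Lemma 1.** *Consider $p$ candidates and sets $I_0,I_1,\dots,I_p$ of admissible columns, and put $I(B)=I_0\cup\bigcup_{j\in B}I_j$. Let $1\le v\le q$, $1\le k\le p$ and $|B^*|\le v$, and let $\boldsymbol\beta$ be supported on $I(B^*)$. Suppose that for every $|B|\le v$ we have $|I(B\cup B^*)|\le q$ and*

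$$
\operatorname{Var}\big((\boldsymbol\beta-\boldsymbol\theta)^\top\mathbf z_t\mid\mathcal H_{t-k}\big)\ge\kappa\sigma^2|B^*\setminus B|\quad\text{for all }\boldsymbol\theta\text{ supported on }I(B). \tag{6}
$$

*Let $F(B)=e^{-\mathrm{pen}(|B|)}\mathrm{RSS}_i(I(B))^{-(n-1)/2}$, where $\mathrm{pen}$ satisfies (3). If*

$$
\lambda\ge(1+\eta)\log(p/\delta)+C_\eta q^2,\qquad n\ge C_\eta(kv+1/\kappa)\lambda,
$$

*then, with probability at least $1-\delta$, $F(B)\le e^{-\eta\lambda|B\triangle B^*|/16}F(B^*)$ for all $|B|\le v$.*

*Proof.* By scaling we may take $\sigma=1$. Put $\alpha=\eta/8$ and $\ell=\log(30p/\delta)$, and abbreviate $\mathrm{RSS}_i(I(B))$ to $\mathrm{RSS}(B)$.

Let $U\supseteq B^*$ with $b=|U\setminus B^*|\le v$, and put $b'=\max(b,1)$. Apply both parts of Lemma 2 to the columns $I(U)$ with $L=b'\ell$. The assumptions on $n$ and $\lambda$ imply its sample size conditions. There are at most $p^b$ such sets for each $b$, so the total failure probability is at most

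$$
6e^{-\ell}+6\sum_{b\ge1}(pe^{-\ell})^b\le\delta/2.
$$

By the chi-squared tail bounds, $(1-\alpha/2)n\le\|\boldsymbol\xi\|^2\le2n$ outside an event of probability $\delta/2$. We work on the intersection of these good events.

Let $\boldsymbol\Pi_U$ project onto the columns $I(U)$, and put $Q_U=\|\boldsymbol\Pi_U\boldsymbol\xi\|^2$. We have $Cq\sqrt L\le\eta L/2+C^2q^2/(2\eta)$ and $1+\eta/4\le(1-3\alpha)(1+\eta)$. Lemma 2(a) therefore gives

$$
Q_U\le2(1-3\alpha)b'\lambda. \tag{7}
$$

In particular $Q_U\le\alpha n/2$, so $\mathrm{RSS}(U)=\|\boldsymbol\xi\|^2-Q_U\ge(1-\alpha)n$. Also $\mathrm{RSS}(B^*)-\mathrm{RSS}(U)\le Q_U$. Hence

$$
\frac{n-1}2\log\frac{\mathrm{RSS}(B^*)}{\mathrm{RSS}(U)}\le\frac{1-3\alpha}{1-\alpha}\,b\lambda\le(1-2\alpha)b\lambda,
$$

which also holds for $b=0$ because then $U=B^*$.

Now fix $|B|\le v$, and put $U=B\cup B^*$, $a=|B^*\setminus B|$ and $b=|B\setminus B^*|$. By (3),

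$$
\mathrm{pen}(|B|)-\mathrm{pen}(|B^*|)\ge b(\lambda-1)-a\big(\lambda+1+\tfrac12\log 2v\big)\ge(1-\alpha)b\lambda-2a\lambda .
$$

Combining the last two displays,

$$
\log\frac{F(B^*)}{F(B)}\ge\alpha b\lambda-2a\lambda+\frac{n-1}2\log\frac{\mathrm{RSS}(B)}{\mathrm{RSS}(U)}. \tag{8}
$$

The last term is non-negative. If $\alpha b\ge5a$, the right-hand side is at least $\alpha(a+b)\lambda/2$, as required.

Otherwise $a\ge1$ and $b'\le5a/\alpha$, so (7) gives $Q_U\le10a\lambda/\alpha\le n\kappa a/1152$. By Lemma 2(b) and (6), $\|\mathbf Z(\boldsymbol\beta-\boldsymbol\theta)\|^2\ge n\kappa a/288$ for all $\boldsymbol\theta$ supported on $I(B)$. Minimizing over these $\boldsymbol\theta$,

$$
\mathrm{RSS}(B)-\mathrm{RSS}(U)=\min_{\boldsymbol\theta}\|\mathbf Z(\boldsymbol\beta-\boldsymbol\theta)+\boldsymbol\Pi_U\boldsymbol\xi\|^2\ge\frac{n\kappa a}{1152}.
$$

Since $\mathrm{RSS}(U)\le2n$ and $a\le v$, the last term of (8) is at least $cna\min(\kappa,1/v)\ge3a\lambda$. The right-hand side of (8) is again at least $\alpha(a+b)\lambda/2$. ∎

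The next proof uses the method of mixtures [15] and the small-ball and covering argument of [7]. Both usually rely on a deterministic reference matrix, which is how condition numbers enter. We use instead the Gram matrix of the $n$ unobserved time steps that precede the sample.

**Lemma 2.** *Let $\mathbf X$ consist of $q$ admissible columns, with rows $\mathbf x_t^\top$. Let $\boldsymbol\Pi$ project onto their span, and let $L\ge1$.*

*(a) If $n\ge16q+\sqrt L+1$, then with probability at least $1-3e^{-L}$,*

$$
\|\boldsymbol\Pi\boldsymbol\xi\|^2\le2L+Cq(q+\sqrt L).
$$

*(b) Let $\boldsymbol\Lambda=\operatorname{Cov}(\mathbf x_t\mid\mathcal H_{t-k})$. If $n\ge Ck(q^2+L+\log k)$, then $\mathbf X^\top\mathbf X\succeq n\boldsymbol\Lambda/288$ with probability at least $1-3e^{-L}$.*

*Proof.* We may assume $q\ge1$. Define

$$
\mathbf W_+=\sum_{t=1}^n\mathbf x_t\mathbf x_t^\top,\qquad\mathbf W_-=\sum_{t=1-n}^0\mathbf x_t\mathbf x_t^\top, \tag{9}
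$$

and note that $\mathbf W_-$ is $\mathcal H_0$-measurable. Put $m=16q+\lceil\sqrt L\,\rceil\le n$ and $R=e^{24m}$. By Lemma 3, the event

$$
\mathcal D=\{R^{-1}\mathbf W_-\preceq\mathbf W_+\preceq R\,\mathbf W_-\}
$$

has probability at least $1-2e^{-L}$.

(a) For each $\boldsymbol\theta$, successive conditioning shows that $\exp(\boldsymbol\theta^\top\mathbf X^\top\boldsymbol\xi-\frac12\boldsymbol\theta^\top\mathbf W_+\boldsymbol\theta)$ has mean one given $\mathcal H_0$. Integrate over $\boldsymbol\theta\sim N(\mathbf 0,\mathbf W_0^{-1})$, where $\mathbf W_0=e^{-m}R^{-1}\mathbf W_-$, and apply Markov's inequality. With probability at least $1-e^{-L}$,

$$
\boldsymbol\xi^\top\mathbf X(\mathbf W_0+\mathbf W_+)^{-1}\mathbf X^\top\boldsymbol\xi\le2L+\log\det(\mathbf I+\mathbf W_0^{-1}\mathbf W_+).
$$

On $\mathcal D$ we have $\mathbf W_0\preceq e^{-m}\mathbf W_+$ and $\mathbf W_+\preceq e^{49m}\mathbf W_0$. Since $L\le m^2$, it follows that

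$$
\|\boldsymbol\Pi\boldsymbol\xi\|^2\le(1+e^{-m})(2L+50qm)\le2L+1+100qm .
$$

(b) Write $\|\boldsymbol\theta\|_{\mathbf W}^2=\boldsymbol\theta^\top\mathbf W\boldsymbol\theta$, and let $\boldsymbol\theta$ be $\mathcal H_0$-measurable. For $t\ge k$, the conditional law of $\boldsymbol\theta^\top\mathbf x_t$ given $\mathcal H_{t-k}$ is normal with variance $\|\boldsymbol\theta\|^2_{\boldsymbol\Lambda}$. Whatever its mean, the event $|\boldsymbol\theta^\top\mathbf x_t|\ge\frac12\|\boldsymbol\theta\|_{\boldsymbol\Lambda}$ has conditional probability at least $\frac12$.

Split $\{k,\dots,n\}$ into $k$ progressions of step $k$, each with at least $n/(2k)$ terms. By the Azuma–Hoeffding inequality, this event occurs for at least a quarter of the terms of every progression, except with probability $ke^{-n/(16k)}$. In that case

$$
\|\boldsymbol\theta\|^2_{\mathbf W_+}\ge n\|\boldsymbol\theta\|^2_{\boldsymbol\Lambda}/32. \tag{10}
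$$

Take a $1/(2\sqrt R)$-net of the Euclidean ball of radius $\sqrt R$ with at most $(5R)^q$ points, and multiply it by $\mathbf W_-^{-1/2}$. The resulting points are $\mathcal H_0$-measurable. Since $qm\le C(q^2+L)$, they all satisfy (10) with probability at least $1-e^{-L}$.

On $\mathcal D$, every $\boldsymbol\theta$ with $\|\boldsymbol\theta\|_{\mathbf W_+}\le1$ has a net point $\boldsymbol\theta'$ with $\|\boldsymbol\theta-\boldsymbol\theta'\|_{\mathbf W_+}\le\frac12$, and then $\|\boldsymbol\theta'\|_{\mathbf W_+}\le\frac32$. Hence $A=\max\{\|\boldsymbol\theta\|_{\boldsymbol\Lambda}:\|\boldsymbol\theta\|_{\mathbf W_+}\le1\}$ satisfies $A\le\frac32\sqrt{32/n}+A/2$. This gives $A^2\le288/n$. ∎

The following comparison is the main tool. It is a random analogue of the Turán–Nazarov inequality for exponential sums [16], which has been applied to scalar stationary Gaussian sequences in [17]. The proof reduces the matrix statement to a single direction by a change of measure in the spirit of the Kac–Rice formula.

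**Lemma 3.** *Let $(\mathbf x_t)$ be any centered stationary Gaussian sequence in $\mathbb R^q$ for which the matrices (9) are almost surely nonsingular. For every integer $m$ with $16q\le m\le n$,*

$$
\mathbb P\big(e^{-24m}\mathbf W_-\preceq\mathbf W_+\preceq e^{24m}\mathbf W_-\big)\ge1-2e^{-m^2}.
$$

*Proof.* Put $R=e^{24m}$ and $\rho=e^{-8m}$. The reversed sequence $(\mathbf x_{1-t})$ is also stationary and Gaussian. It therefore suffices to show that $\mathcal B=\{\mathbf W_-\not\preceq R\,\mathbf W_+\}$ has probability at most $e^{-m^2}$.

Let $P$ be the law of $\mathbf x=(\mathbf x_{1-n},\dots,\mathbf x_n)$. Given $\mathbf x$, draw $\boldsymbol\theta=\mathbf W_+^{-1/2}\mathbf g$ with an independent $\mathbf g\sim N(\mathbf 0,\mathbf I_q)$. Put $w_t=\boldsymbol\theta^\top\mathbf x_t$, $\mathbf w_+=(w_1,\dots,w_n)$ and $\mathbf w_-=(w_{1-n},\dots,w_0)$. We bound from both sides the probability of

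$$
\mathcal E=\{\|\mathbf w_+\|\le\rho,\ \ \|\mathbf w_-\|\ge\sqrt R\,\rho/4\}.
$$

*Lower bound.* We have $\|\mathbf w_+\|=\|\mathbf g\|$. On $\mathcal B$, a leading unit eigenvector $\mathbf v$ of $\mathbf W_+^{-1/2}\mathbf W_-\mathbf W_+^{-1/2}$ satisfies $\|\mathbf w_-\|\ge\sqrt R\,|\mathbf v^\top\mathbf g|$. So $\mathcal E$ occurs whenever $\mathbf g$ is within distance $\rho/4$ of $\rho\mathbf v/2$. This ball contains a cube of side $\rho/(2\sqrt q)$, on which the density of $\mathbf g$ is at least $(2\pi e)^{-q/2}$. Thus

$$
\mathbb P(\mathcal E)\ge\mathbb P(\mathcal B)\,\big(\rho/(9\sqrt q)\big)^q. \tag{11}
$$

*Conditioning on the direction.* With $D=(\det\mathbf W_+)^{1/2}$, the joint law of $(\mathbf x,\boldsymbol\theta)$ is

$$
(2\pi)^{-q/2}\,D\,e^{-\|\mathbf w_+\|^2/2}\,P(d\mathbf x)\,d\boldsymbol\theta .
$$

For fixed $\boldsymbol\theta$, let $P_{\boldsymbol\theta}$ be the probability measure proportional to $e^{-\|\mathbf w_+\|^2/2}P(d\mathbf x)$. It is centered Gaussian, and its covariance is dominated by that of $P$. The conditional law of $\mathbf x$ given $\boldsymbol\theta$ has density $D/\mathbb E_{\boldsymbol\theta}D$ with respect to $P_{\boldsymbol\theta}$.

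Gaussian hypercontractivity [18, Chapter 5] states that $\|f\|_4\le3^{q/2}\|f\|_2$ for every polynomial $f$ of degree at most $q$ in jointly Gaussian variables. By the Cauchy–Binet formula, $D^2$ is a sum of squares of such polynomials. Minkowski's inequality then gives $\|D\|_4\le3^{q/2}\|D\|_2$ under $P_{\boldsymbol\theta}$. Together with Hölder's inequality $\|D\|_2\le\|D\|_1^{1/3}\|D\|_4^{2/3}$, this yields $\|D\|_2\le3^q\|D\|_1$. By the Cauchy–Schwarz inequality,

$$
\mathbb P(\mathcal E\mid\boldsymbol\theta)\le3^q\,P_{\boldsymbol\theta}(\mathcal E)^{1/2}. \tag{12}
$$

*A fixed direction.* We claim that $P_{\boldsymbol\theta}(\mathcal E)\le2e^{-4m^2}$ for every $\boldsymbol\theta$. Under $P$, the scalar sequence $(w_t)$ is stationary. Let $\mu_1,\dots,\mu_n$ be the eigenvalues of the covariance of $\mathbf w_+$ under $P$, and put $\nu=\sum_l\min(\mu_l,1)$.

Suppose first that $\nu\ge m$. Under $P_{\boldsymbol\theta}$, the covariance of $\mathbf w_+$ has eigenvalues $\tilde\mu_l=\mu_l/(1+\mu_l)\in[0,1]$, whose sum is at least $m/2$. Apply Markov's inequality to $\exp(-\|\mathbf w_+\|^2/(2\rho^2))$ and use $1+\tilde\mu_lx\ge(1+x)^{\tilde\mu_l}$ for $x\ge0$. This gives

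$$
P_{\boldsymbol\theta}(\|\mathbf w_+\|\le\rho)\le e^{1/2}\prod_l(1+\tilde\mu_l\rho^{-2})^{-1/2}\le2\rho^{m/2}=2e^{-4m^2}.
$$

Suppose next that $\nu<m$, and take the vector $\mathbf e$ from Lemma 4. It is linear in $\mathbf x$. So under $P_{\boldsymbol\theta}$ it is centered Gaussian with $\mathbb E_{\boldsymbol\theta}\|\mathbf e\|^2\le16^m$, and hence $\mathbb E_{\boldsymbol\theta}\exp(\|\mathbf e\|^2/(4\cdot16^m))\le\sqrt2$. On $\mathcal E$, Lemma 4 and $m\ge16$ give

$$
\|\mathbf e\|\ge8^{-m}\big(\sqrt R/4-16^m\big)\rho\ge4m\cdot4^m .
$$

Markov's inequality bounds the probability of this by $\sqrt2\,e^{-4m^2}$, which proves the claim.

Combining the claim with (11) and (12),

$$
\mathbb P(\mathcal B)\le\sqrt2\,\big(27\sqrt q\,e^{8m}\big)^qe^{-2m^2}\le e^{16mq-2m^2}\le e^{-m^2}.\qquad∎
$$

**Lemma 4.** *Let $(w_t)$ be a centered real stationary sequence with finite variance, and define $\mathbf w_\pm$ as above. Suppose that the eigenvalues of $\mathbf T=\operatorname{Cov}(\mathbf w_+)$ satisfy $\sum_l\min(\mu_l,1)<m$ for an integer $m\le n$. Then there is a linear function $\mathbf e$ of $(\mathbf w_-,\mathbf w_+)$ with $\mathbb E\|\mathbf e\|^2\le16^m$ such that, for all values of $\mathbf w_\pm$,*

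$$
\|\mathbf w_-\|\le16^m\|\mathbf w_+\|+8^m\|\mathbf e\| .
$$

*Proof.* Splitting the spectrum at $1$ gives $\mathbf T=\mathbf T'+\mathbf T''$ with positive semidefinite terms, where $\operatorname{rank}\mathbf T'<m$ and $\operatorname{tr}\mathbf T''<m$.

Let $h=\lfloor n/m\rfloor\ge n/(2m)$. The $h$ progressions $\{a,a+h,\dots,a+(m-1)h\}$, $1\le a\le h$, are disjoint subsets of $\{1,\dots,n\}$. On one of them, the principal submatrix of $\mathbf T''$ has trace at most $m/h$. Choose a unit vector $(f_0,\dots,f_{m-1})$ in the kernel of the corresponding submatrix of $\mathbf T'$. By stationarity,

$$
\operatorname{Var}\Big(\sum_jf_jw_{t+jh}\Big)\le m/h\quad\text{for every }t.
$$

By the spectral representation, this variance depends on $f(z)=\sum_jf_jz^j$ only through $|f|$ on the unit circle. As in the classical minimum-phase construction, replace each factor $z-\zeta$ with $|\zeta|<1$ by $1-\bar\zeta z$. We obtain $|f|=A|\phi|$ on the circle, for a constant $A>0$ and a real polynomial

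$$
\phi(z)=\sum_j\phi_jz^j=\prod_l(1-\zeta_lz),\qquad|\zeta_l|\le1,
$$

with fewer than $m$ factors. The mean square of $f$ on the circle is one and $|\phi|\le2^m$, so $A\ge2^{-m}$. Put $e_t=\sum_j\phi_jw_{t+jh}$ for $1-n\le t\le0$. Then

$$
\mathbb E\|\mathbf e\|^2\le n\,4^m\,m/h\le2m^24^m\le16^m .
$$

Let $\mathbf J$ be the shift by $h$ on vectors indexed by $\{1-n,\dots,0\}$, padded with zeros. Separating the terms with $t+jh\ge1$ gives $\mathbf e=\phi(\mathbf J)\mathbf w_-+\mathbf B\mathbf w_+$, where $\|\mathbf B\|\le\sum_j|\phi_j|\le2^m$.

We have $\|\mathbf J\|\le1$ and $\mathbf J^{2m}=\mathbf 0$. By Cauchy's estimate on $|z|=\frac12$, the $l$th Taylor coefficient of $1/\phi$ is at most $2^{m+l}$ in modulus. Hence $\|\phi(\mathbf J)^{-1}\|\le\sum_{l<2m}2^{m+l}\le8^m$. Solving for $\mathbf w_-$ proves the lemma. ∎

## B Proof of the lower bounds

For node $i$, call $\frac{n-1}2\log(\mathrm{RSS}_i(B)/\mathrm{RSS}_i(B'))$ the *gain* from $B$ to $B'\supset B$. The set $B'$ has the higher score exactly when the gain exceeds the increase in the penalty.

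*Proof of Theorem 3(a).* For $i\le d/2<j$, let $Y_{ij}$ be the gain for node $i$ from the empty set to $\{y^j_{t-1}\}$. It is a function of the angle between two independent standard normal vectors. By rotation invariance, the $Y_{ij}$ are pairwise independent.

The variable $\exp(-2Y_{ij}/(n-1))$ has the $\mathrm{Beta}(\frac{n-1}2,\frac12)$ law. So $Y_{ij}$ has density

$$
\frac{2\,\Gamma(\frac n2)}{(n-1)\sqrt\pi\,\Gamma(\frac{n-1}2)}\;\frac{e^{-x}}{\sqrt{1-e^{-2x/(n-1)}}}\ \ge\ \frac{e^{-x}}{\sqrt{2\pi x}},\qquad x>0,
$$

where we used Wendel's inequality. Hence $p_0=\mathbb P(Y_{ij}>\lambda+1)\ge ce^{-\lambda}/\sqrt{\lambda+2}$.

By (3), recovery requires that none of these events occurs. There are at least $d^2/9$ of them, so Chebyshev's inequality bounds the probability of recovery by $9/(d^2p_0)$. ∎

*Proof of Theorem 3(b).* Put $r=\lfloor\min((s-1)/4,\sqrt n)\rfloor$ and $\tau=r/(6n)$. By assumption, $r$ exceeds a large absolute constant.

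*A filter.* Let $\Phi$ be the Fejér mean of order $D=\lceil40/\tau^2\rceil$ of the indicator of $[-\tau,\tau]$. It is an even trigonometric polynomial of degree less than $D$, with $0\le\Phi\le1$ and mean $\tau/\pi$. At distance at least $\tau$ from the origin, the Fejér kernel is at most $\pi^2/(D\tau^2)\le\frac14$. Therefore $\Phi(\vartheta)\le\tau/(4\pi)$ for $2\tau\le|\vartheta|\le\pi$.

By the Fejér–Riesz theorem, $(1+\Phi(\vartheta))^r=A|f(e^{\mathrm i\vartheta})|^2$ for a real polynomial $f$ of degree at most $r(D-1)$, with $f(0)=1$ and no zeros in the closed unit disc. By Jensen's formula, $\log A$ is the mean of $r\log(1+\Phi)$. This mean is at least $r\tau(\log2)/\pi$.

Put $h(z)=f(-z^4)=\sum_{j=0}^\Delta h_jz^j$. Then $h_0=1$, $h_1=0$ and $\Delta\le5760n^2/r$. Let $\mathcal A$ be the union of the four arcs of length $\tau$ centered at $\pm\pi/4$ and $\pm3\pi/4$. The bounds on $\Phi$ and $A$ give

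$$
|h(e^{\mathrm i\omega})|^2\le2^r\ \text{ for all }\omega,\qquad|h(e^{\mathrm i\omega})|^2\le e^{-r\tau/8}=e^{-r^2/(48n)}\ \text{ for }\omega\notin\mathcal A .
$$

*Removing the arcs.* Choose $r$ distinct frequencies in each of the arcs around $\pi/4$ and $3\pi/4$, and call them $\omega_1,\dots,\omega_{2r}$. Let $\mathcal P\subset\mathbb R^n$ be spanned by the sequences $\cos\omega_lt$ and $\sin\omega_lt$, $1\le t\le n$.

For $\omega\in\mathcal A$, interpolate $e^{\mathrm i\omega t}$ as a function of $\omega$ at the $r$ frequencies $\pm\omega_l$ in the same arc. The interpolant lies in the complexification of $\mathcal P$, and its error at each $t\le n$ is at most $(\tau n)^r/r!\le(e/6)^r$.

Let $(\xi_t)$ be standard Gaussian white noise, $v_t=\sum_jh_j\xi_{t-j}$ and $\mathbf v=(v_1,\dots,v_n)$. The spectral representation and $r^2\le n$ give

$$
\mathbb E\operatorname{dist}(\mathbf v,\mathcal P)^2\le ne^{-r^2/(48n)}+\frac{4\tau}{2\pi}\,n\,2^r(e/6)^{2r}\le n-\frac{r^2}{96}+1. \tag{13}
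$$

*The model.* Let $b$ be a large parameter, and let all errors be independent and standard normal. For each $\omega_l$, take a pair of oscillator nodes whose lag matrix is $1-1/b$ times the rotation by $\omega_l$. Let $o_t$ be the sum of these $4r$ variables. Add the nodes

$$
\begin{aligned}
y^1_t&=o_{t-1}+\xi_t,\\
y^2_t&=b\,o_{t-1}+\text{error},\\
x^l_t&=x^{l+1}_{t-1}+b\,h_{l+1}\,(b\,y^1_{t-1}-y^2_{t-1})+\text{error},\qquad1\le l<\Delta,
\end{aligned}
$$

with $x^\Delta\equiv0$. This uses at most $4r+2+\Delta\le n^2$ nodes, and the remaining nodes are white noise.

The lag matrix is block triangular, with damped rotations and zeros on the diagonal, so the model is stable. Every node has at most $4r\le s-1$ parents. For large $b$, all non-zero coefficients have modulus at least $\frac12$. The model therefore belongs to $\mathcal M(s,\frac14)$.

*The spurious edge.* The variable $b\,y^1_t-y^2_t$ equals $b\,\xi_t$ minus an error term. Hence $b^{-2}x^1_{t-1}\to v_t-\xi_t$ as $b\to\infty$. The oscillators are independent of $(\xi_t)$. Scaled to unit variance, their columns converge in law to columns that almost surely span $\mathcal P$.

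Let $Q_0$ be the squared norm of the projection of $\boldsymbol\xi$ onto the parent columns of node 1. Let $Q$ be the same quantity with the column of $x^1_{t-1}$ added. The quantity $Q$ is a supremum of continuous functions of $\boldsymbol\xi$ and the columns, so it is lower semicontinuous. It is also non-negative. The portmanteau theorem and (13) give

$$
\liminf_{b\to\infty}\mathbb EQ\ge n-\mathbb E\operatorname{dist}(\mathbf v,\mathcal P)^2\ge r^2/96-1 .
$$

Fix a large $b$ with $\mathbb EQ\ge r^2/100$.

For every $L\ge1$ we have $\mathbb P(Q>C(r^2+L))\le3e^{-L}$. This follows from Lemma 2(a) when $L\le n$, and from $Q\le\|\boldsymbol\xi\|^2$ when $L>n$. Hence $\mathbb EQ^2\le Cr^4$. The Paley–Zygmund inequality now gives $\mathbb P(Q\ge r^2/200)\ge c_0$ for an absolute constant $c_0>0$.

By independence, $\mathbb EQ_0=4r$. For large $r$, the events $Q_0\le r^2/400$ and $\|\boldsymbol\xi\|^2\le2n$ therefore fail with total probability at most $c_0/2$. So, with probability at least $c_0/2$, the gain from adding $x^1_{t-1}$ to the true parents of node 1 is at least

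$$
\frac{n-1}2\cdot\frac{Q-Q_0}{2n}\ge\frac{r^2}{2000}.
$$

If $\lambda\le r^2/4000$, this exceeds the bound $\lambda+1+\frac12\log(4r+1)$ in (3). The true blanket is then not a maximizer. ∎

*Proof of Theorem 3(c).* Let node 1 have $s$ parents with coefficient $\sqrt\kappa$, and let all other nodes, including these parents, be white noise. This model belongs to $\mathcal M(s,\kappa)$.

The residual sum of squares of the true blanket has the $\chi^2_{n-s}$ law, so it is at least $n/4$ with probability at least $\frac34$. The amount by which $\mathrm{RSS}_1(\emptyset)$ exceeds it has mean $s(\kappa n+1)$. By Markov's inequality, this amount is at most $4s(\kappa n+1)$ with probability at least $\frac34$.

On both events, the gain from the empty set to the true blanket is at most

$$
\frac n2\log\Big(1+16s\kappa+\frac{16s}n\Big)\le\frac n2\log(1+16s\kappa)+8s<s(\lambda-1).
$$

By (3), the empty set has the higher score. ∎

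## References

[1] K. Suotsalo, Y. Xu, J. Corander, and J. Pensar, "High-dimensional structure learning of sparse vector autoregressive models using fractional marginal pseudo-likelihood," arXiv:2011.01484, 2020.

[2] J. Leppä-aho, J. Pensar, T. Roos, and J. Corander, "Learning Gaussian graphical models with fractional marginal pseudo-likelihood," *International Journal of Approximate Reasoning*, vol. 83, 2017.

[3] S. Basu and G. Michailidis, "Regularized estimation in sparse high-dimensional time series models," *Annals of Statistics*, vol. 43, pp. 1535–1567, 2015.

[4] A. B. Kock and L. Callot, "Oracle inequalities for high dimensional vector autoregressions," *Journal of Econometrics*, vol. 186, pp. 325–344, 2015.

[5] J. P. Williams, Y. Xie, and J. Hannig, "The EAS approach for graphical selection consistency in vector autoregression models," arXiv:1906.04812, 2019.

[6] S. Ghosh, K. Khare, and G. Michailidis, "Strong selection consistency of Bayesian vector autoregressive models based on a pseudo-likelihood approach," *Annals of Statistics*, vol. 49, pp. 1267–1299, 2021.

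[7] M. Simchowitz, H. Mania, S. Tu, M. I. Jordan, and B. Recht, "Learning without mixing: Towards a sharp analysis of linear system identification," in *Conference on Learning Theory*, pp. 439–473, 2018.

[8] I. Ziemann, A. Tsiamis, B. Lee, Y. Jedra, N. Matni, and G. J. Pappas, "A tutorial on the non-asymptotic theory of system identification," arXiv:2309.03873, 2023.

[9] F. Chen, J. Qian, A. Rakhlin, and N. Zhivotovskiy, "Self-normalized martingales and uniform regret bounds for linear regression," arXiv:2605.01628, 2026.

[10] S. Misra, M. Vuffray, and A. Y. Lokhov, "Information theoretic optimal learning of Gaussian graphical models," in *Conference on Learning Theory*, 2020.

[11] E. Shen, T. Wu, M. Majid, and A. Moitra, "Learning Gaussian graphical models from a Glauber trajectory without mixing," arXiv:2606.31230, 2026.

[12] V. Tirukkonda and G. Dasarathy, "Mixing-free and signal-optimal learning of Gaussian graphical models from Glauber dynamics," arXiv:2607.18559, 2026.

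[13] J. G. Wendel, "Note on the gamma function," *American Mathematical Monthly*, vol. 55, pp. 563–564, 1948.

[14] J. Chen and Z. Chen, "Extended Bayesian information criteria for model selection with large model spaces," *Biometrika*, vol. 95, pp. 759–771, 2008.

[15] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári, "Improved algorithms for linear stochastic bandits," in *Advances in Neural Information Processing Systems*, 2011.

[16] F. L. Nazarov, "Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type," *St. Petersburg Mathematical Journal*, vol. 5, pp. 663–717, 1994.

[17] M. Krishna and M. Krishnapur, "Persistence probabilities in centered, stationary, Gaussian processes in discrete time," arXiv:1602.00098, 2016.

[18] S. Janson, *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.
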